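# A short proof of the AIC penalty formula for many-regressor heteroskedastic regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anatolyev (2026) showed that, in a correctly specified linear regression with heteroskedastic errors and possibly many regressors, the Akaike penalty is twice a ratio of leverage-weighted sums of error variances, up to a remainder of order $1/n$. We give a short, self-contained proof. The remainder is written exactly as a sum of $n$ leave-one-out terms, and Hölder's inequality bounds each of them. The only moment we compute is the fourth moment of a linear form. The proof needs just conditionally independent errors, bounded eighth moments, and a bounded fourth inverse moment of the average squared residual, all of which the original assumptions imply. It also yields an explicit finite-sample bound. The same device gives a brief proof of the companion result on asymptotic optimality, under its original conditions and a summability condition on the candidate set that cannot simply be dropped.

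**Keywords:** Akaike information criterion, many regressors, conditional heteroskedasticity, ratio of quadratic forms, leave-one-out.

> *Frustra fit per plura quod potest fieri per pauciora.*
>
> William of Ockham, *Summa Logicae*

## 1 Introduction

The penalty in the Akaike information criterion (Akaike 1973) measures how much better a fitted likelihood looks on the estimation sample than on a fresh one. In a homoskedastic normal regression, this gap can be found exactly from the chi-squared distribution, and the result is the corrected criterion AICc (Sugiura 1978, Hurvich and Tsai 1989). Anatolyev (2026) dispensed with normality and homoskedasticity, and allowed the number of regressors to be proportional to the sample size. The main result of that paper, Theorem Am, identifies the gap up to $O_P(1/n)$ and defines the criterion AICm.

The difficulty is that the gap is an expected ratio of dependent quadratic forms. These forms fluctuate at relative order $1/\sqrt n$, while the error allowed is $1/n$. The original proof, which is the only earlier one we know of, expands the reciprocal of the residual variance to second order and does so inside two separate expectations. It then evaluates the covariance of two quadratic forms, and controls the leftover terms through their third and fourth moments, obtained from the inequality of Whittle (1960).

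We prove the theorem without any of these steps. After the proposed penalty is subtracted, the numerator of the ratio is a sum of $n$ terms, and the $i$th term has mean zero over the $i$th error. That term therefore matters only through the effect of the $i$th error on the reciprocal of the residual sum of squares. This effect is of order $1/n^2$, so the total is of order $1/n$. The full argument is Lemma L and the proof of Theorem A in the Appendix.

The devices involved are classical. Centering the numerator is standard in the study of ratio estimators; see Hartley and Ross (1954) for an exact bias identity. Integrating out one variable at a time is familiar from Efron and Stein (1981). Our key identity (A.3) is a leave-one-out form of the covariance identity of Stein's method, as used by Chatterjee (2007, equation (6)). What we add is the observation that this identity, applied to the reciprocal of the residual sum of squares, removes the need for any moment inequality for quadratic forms.

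Section 2 states the theorem. Section 3, which the main proof does not use, treats asymptotic optimality. Section 4 concludes, and the Appendix holds the proofs.

## 2 Many-regressor AIC

### 2.1 Setup with correct specification

Let
$$y=X\beta+e, \tag{2.1}$$
where $X$ is $n\times m$ of rank $m<n$. Given the regressors, the errors $e_1,\dots,e_n$ are independent, with mean zero and variances $\sigma_i^2$. All expectations, and the norms $\|Z\|_p=E[|Z|^p]^{1/p}$, are conditional on the regressors. For a vector $v$, $|v|$ is its Euclidean length.

Put $P=X(X'X)^{-1}X'$ and $M=I_n-P$, and write
$$V=e'Me,\qquad a=E[e'Pe]=\sum_{i=1}^nP_{ii}\sigma_i^2,\qquad b=E[V]=\sum_{i=1}^nM_{ii}\sigma_i^2 .$$
Here $V$ is the residual sum of squares. The Gaussian quasi-maximum likelihood estimates are the OLS estimate $\hat\beta$ and $V/n$. At these estimates, twice the average quasi-loglikelihood of a response vector $z$ is
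$$\mathcal L(z)=-\log\frac{2\pi V}{n}-\frac{|z-X\hat\beta|^2}{V}.$$

Let $y^*=X\beta+e^*$ be a fresh response, where $e^*$ is conditionally independent of $e$ and has mean zero and the same variances. The quantity that an Akaike penalty approximates is the gap
$$G=E[\mathcal L(y)]-E[\mathcal L(y^*)].$$
Since $-\mathcal L(y)$ is $\log V$ plus a constant, the associated criterion is $\log V$ plus the penalty.

### 2.2 Assumptions

The conditions of Anatolyev (2026) are as follows, with positive constants that do not depend on $n$.

**Assumption 1.** *As $n\to\infty$ and $m\to\infty$, almost surely:*

*(i) $\mathrm{rk}(P)=m$ and $M_{ii}\ge\underline C_M$ for all $i$;*

*(ii) $\underline C_\sigma<\sigma_i^2\le\overline C_\sigma$ for all $i$;*

*(iii) $E[e_i^8]\le\overline C_8$ for all $i$;*

*(iv) $(V/n)^{-6}$ is uniformly integrable.*

They enter our main proof only through the scale-free number
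$$\lambda=\kappa^2\,\|n/V\|_4,\qquad\text{where }\kappa=\max_{1\le i\le n}\|e_i\|_8 .$$

### 2.3 AICm penalty

**Theorem A.** *In the setup of Subsection 2.1, write $G=pen_{AIC_m}+\zeta_m$, where*
$$pen_{AIC_m}=\frac{2a}{b}=2\,\frac{\sum_{i=1}^nP_{ii}\sigma_i^2}{\sum_{i=1}^nM_{ii}\sigma_i^2}.$$
*Whenever $\lambda<\infty$,*
$$|\zeta_m|\le\frac{36\lambda^3}{n}. \tag{2.2}$$
*In particular, under Assumption 1, $\zeta_m=O_P(1/n)$.*

The last sentence is Theorem Am of Anatolyev (2026), and only parts (iii) and (iv) of Assumption 1 are used to obtain it. Part (ii) and the condition $m\to\infty$ serve to make the remainder negligible relative to the penalty, which is then at least of order $m/n$.

### 2.4 Special cases

With homoskedastic normal errors and $n-m>2$, the gap is the AICc penalty $2(m+1)/(n-m-2)$. Hence
$$\zeta_m=\frac{2(n+m)}{(n-m)(n-m-2)}\ge\frac2n,$$
so the rate in Theorem A cannot be improved.

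The eighth moments, on the other hand, can be traded for inverse moments. Bound (2.2) remains true with $\kappa=\max_i\|e_i\|_6$ and $\lambda=\kappa^2\|n/V\|_6$, as noted after the proof. Under Assumption 1(iv), therefore, bounded sixth moments suffice.

## 3 Asymptotic Properties

### 3.1 Setup with misspecification

Now let $y=g+e$, where $g$ is the true conditional mean and $e$ is as before. A finite candidate set $Q$, which may depend on $n$, indexes projections $P(q)$ of rank $m(q)$. For each model define
$$\Delta_g(q)=\frac{g'M(q)g}{n},\qquad \mu(q)=\frac{a(q)}{\sum_{i=1}^n\sigma_i^2},\qquad L(q)=\Delta_g(q)+\frac{e'P(q)e}{n}.$$
Thus $L(q)$ is the average squared error of the fitted values. Let $\hat q$ minimize
$$AIC_m(q)=\log\big(y'M(q)y\big)+\frac{2\mu(q)}{1-\mu(q)},$$
whose last term is $pen_{AIC_m}$.

### 3.2 Asymptotic optimality

Theorem Om of Anatolyev (2026) extends the optimality theory of Shao (1997) to AICm under either of two conditions.

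**Condition M:** $\max_{q\in Q}\mu(q)\to^P0$.

**Condition G:** $\max_{q\in Q}\Delta_g(q)\to^P0$.

Its statement places no explicit limit on the number of candidates, but its proof takes uniform bounds from Li (1987) and Andrews (1991), and those bounds need one. We make the limit explicit in the manner of these authors. Let $R(q)=nE[L(q)]$.

**Condition Q:** $\sum_{q\in Q}R(q)^{-2}\to^P0$.

Under Assumption 1(ii), $R(q)\ge\underline C_\sigma m(q)$. So Condition Q holds if $\min_qm(q)\to\infty$ and there are boundedly many models of each dimension. This covers nested families and families of bounded size.

**Theorem O.** *Let Assumption 1(i)–(iii) hold uniformly over $Q$, and let Condition Q hold. If Condition M or Condition G is satisfied, then*
$$\frac{L(\hat q)}{\min_{q\in Q}L(q)}\to^P1 .$$

The proof compares two models directly, in place of the original partition of $Q$ into types and the five resulting cases.

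Condition Q is an addition to the printed statement of Theorem Om, and without some such condition that statement fails. Take $g=0$, standard normal errors, and $n=p^2$ observations in $p$ equal groups, with $p$ even. Let $Q$ consist of all sets of $p/2$ group dummies. Assumption 1 and Conditions M and G hold. All models have the same penalty, so $\hat q$ maximizes $e'P(q)e$, which is $nL(q)$. The ratio in Theorem O is then the sum of the larger half of $p$ independent $\chi^2(1)$ variables divided by the sum of the smaller half. It converges to a constant greater than one.

## 4 Concluding remarks

The AICm penalty is what results from replacing an expected ratio by the ratio of expectations. With independent errors and the moments in Theorem A, this replacement costs only $O(1/n)$, because one error changes the reciprocal of the residual sum of squares by only $O(1/n^2)$. No property of the design is used beyond the fact that $P$ is an orthogonal projection. We have not revisited the feasible version of AICm, which requires estimates of the individual variances.

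## A Appendix

Let $E_i$ denote expectation over $e_i$ alone, with the other errors held fixed. For $v\in\mathbb R^n$, put
$$\xi_i(v)=v_i(e_i^2-\sigma_i^2)+e_i\sum_{j\ne i}v_je_j ,$$
and note that $E_i[\xi_i(v)]=0$. If $B$ is a symmetric matrix with rows $B_i$, then
$$e'Be-E[e'Be]=\sum_{i=1}^n\xi_i(B_i),\qquad e'Be-E_i[e'Be]=\xi_i(\tilde B_i), \tag{A.1}$$
where $\tilde B_i$ is $B_i$ with its off-diagonal entries doubled, so that $|\tilde B_i|\le2|B_i|$.

### A.1 Auxiliary Lemmas

**Lemma L.** For every $v$ and $i$, $\ E[(v'e)^4]\le3\kappa^4|v|^4$ and $\|\xi_i(v)\|_4\le3\kappa^2|v|$.

**Proof of Lemma L.** By independence and zero means,
$$E[(v'e)^4]=\sum_jv_j^4E[e_j^4]+3\sum_{j\ne k}v_j^2v_k^2\sigma_j^2\sigma_k^2\le3\kappa^4|v|^4 .$$
Next, $\|e_i^2-\sigma_i^2\|_4\le2\kappa^2$, and $e_i$ is independent of $\sum_{j\ne i}v_je_j$. Hence
$$\|\xi_i(v)\|_4\le2\kappa^2|v_i|+3^{1/4}\kappa^2\Big(\sum_{j\ne i}v_j^2\Big)^{1/2}\le3\kappa^2|v|,$$
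by the Cauchy–Schwarz inequality and $4+\sqrt3<9$. □

The next lemma is needed only for Theorem O. It is a case of Whittle's (1960) inequality, and we prove it by the method of Chatterjee (2007, Theorem 1.5(iii)).

**Lemma W.** If $\kappa<\infty$ and $P$ is an orthogonal projection of rank $m$, then $\|e'Pe-E[e'Pe]\|_4^2\le54\kappa^4m$.

**Proof of Lemma W.** Let $Z=e'Pe-E[e'Pe]$ and $Z_i=E_i[Z]$, so that $\|Z_i\|_4\le\|Z\|_4<\infty$. We have $E[\xi_i(P_i)Z_i^3]=0$ and $|Z^3-Z_i^3|\le\frac32|Z-Z_i|(Z^2+Z_i^2)$. By (A.1), Hölder's inequality and Lemma L,
$$E[Z^4]=\sum_iE\big[\xi_i(P_i)(Z^3-Z_i^3)\big]\le\sum_i3\kappa^2|P_i|\cdot6\kappa^2|P_i|\cdot3\|Z\|_4^2 .$$
Finally, $\sum_i|P_i|^2=m$. □

### A.2 Proofs of Theorems

**Proof of Theorem A.** As $\lambda<\infty$, we have $V>0$ almost surely. The logarithms in $G$ are integrable, since $|\log V|\le V+1/V$, and they cancel. Also, $|y-X\hat\beta|^2=V$ and $y^*-X\hat\beta=e^*-Pe$. Integrating out $e^*$, for which $E[|e^*|^2]=a+b$, gives
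$$G=E\left[\frac{a+b+e'Pe}{V}\right]-1 .$$
Put $r=1+2a/b$ and $A=P-rM$. Then $E[e'Ae]=a-rb=-(a+b)$, and so
$$\zeta_m=E\left[\frac{a+b+e'Pe-rV}{V}\right]=E\left[\frac{e'Ae-E[e'Ae]}{V}\right]=\sum_{i=1}^nE\left[\frac{\xi_i(A_i)}{V}\right]. \tag{A.2}$$

Let $V_i=E_i[V]$. Jensen's inequality gives $\|1/V_i\|_4\le\|1/V\|_4$. Because $V_i$ does not involve $e_i$, we have $E[\xi_i(A_i)/V_i]=0$. Subtracting this from each term of (A.2),
$$\zeta_m=\sum_{i=1}^nE\left[\xi_i(A_i)\cdot(V_i-V)\cdot\frac1V\cdot\frac1{V_i}\right]. \tag{A.3}$$

The rows of $A$ and $M$ satisfy $|A_i|^2=P_{ii}+r^2M_{ii}\le r^2$ and $|M_i|^2=M_{ii}\le1$. By (A.1) and Lemma L, the first two factors in (A.3) have $L^4$ norms at most $3\kappa^2r$ and $6\kappa^2$. Hölder's inequality, with all four exponents equal to 4, yields
$$|\zeta_m|\le n\cdot3\kappa^2r\cdot6\kappa^2\cdot\|1/V\|_4^2=\frac{18r\lambda^2}{n}.$$
Since $a+b\le n\kappa^2$ and $1/b\le E[1/V]\le\|1/V\|_4$, we have $r\le2(a+b)/b\le2\lambda$. This proves (2.2).

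Under Assumption 1, $\kappa$ is bounded by (iii), and $\|n/V\|_4\le\|n/V\|_6=O_P(1)$ by (iv). Hence $\lambda=O_P(1)$. □

For the variant in Subsection 2.4, take $\kappa=\max_i\|e_i\|_6$. The proof of Lemma L then gives $\|\xi_i(v)\|_3\le3\kappa^2|v|$, and one applies Hölder's inequality to (A.3) with exponents $3,3,6,6$.

**Proof of Theorem O.** Let $S=\sum_i\sigma_i^2$, $\delta=g'Mg/S$ and $\ell=\delta+\mu=R/S$, omitting the argument $q$. Below, $C$ denotes constants free of $n$ and $q$, and all $o_P$ terms are uniform in $q$.

Since $R\ge\underline C_\sigma m$ and $R\ge|Mg|^2$, Lemmas W and L bound the fourth moments of $e'Pe-a$ and $g'Me$ by $CR^2$. Thus, conditionally on the regressors, for any $t>0$,
$$\Pr\left\{\max_{q\in Q}\frac{|e'Pe-a|+|g'Me|}{R}>t\right\}\le\frac C{t^4}\sum_{q\in Q}R^{-2}\to^P0 .$$
Also, $e'e/S\to^P1$ by Chebyshev's inequality. As $y'My=e'e+g'Mg-e'Pe+2g'Me$, it follows that
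$$\frac{nL}{S}=\ell+o_P(\ell),\qquad\frac{y'My}{e'e}=1+\delta-\mu+o_P(\ell). \tag{A.4}$$

Define $w(\mu)=\exp\{2\mu/(1-\mu)\}$ and $\psi(\mu)=(1-\mu)w(\mu)-1-\mu$, so that $\psi'(\mu)=w(\mu)(1+\mu)/(1-\mu)-1$. Assumption 1(i) confines $\mu$ to $[0,1-\underline C_M]$. On this interval, $0\le w(\mu)-1\le C\mu$ and $0\le\psi'(\mu)\le C\mu$. By (A.4),
$$\frac{\exp(AIC_m)}{e'e}=1+\ell+\psi(\mu)+\delta\,\big(w(\mu)-1\big)+o_P(\ell). \tag{A.5}$$

Let $q_0$ minimize $\ell$. Mark values at $q_0$ by the subscript 0 and values at $\hat q$ by a hat. From $\mu_0\le\ell_0\le\hat\ell=\hat\mu+\hat\delta$ we get $\mu_0-\hat\mu\le\hat\delta$. The bounds on $\psi'$ then give $\psi(\mu_0)-\psi(\hat\mu)\le C\mu_0\hat\delta$. Since $AIC_m(\hat q)\le AIC_m(q_0)$, (A.5) implies
$$0\le\hat\ell-\ell_0\le C\mu_0(\hat\delta+\delta_0)+o_P(\hat\ell).$$
Each of $\mu_0$, $\hat\delta$ and $\delta_0$ is at most $\hat\ell$. Under Condition M, $\mu_0=o_P(1)$, and under Condition G, $\hat\delta+\delta_0=o_P(1)$. In either case the right side is $o_P(\hat\ell)$, so $\hat\ell/\ell_0\to^P1$. The first relation in (A.4) transfers this conclusion to $L$. □

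## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In: Petrov, B. N. and Csaki, F. (eds.), *Second International Symposium on Information Theory*, Budapest: Akademiai Kiado, 267–281.

Anatolyev, S. (2026). AIC for many-regressor heteroskedastic regressions. Manuscript, CERGE-EI and New Economic School, May 2026.

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *Journal of Econometrics*, 47, 359–377.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 305–321. Numbering follows arXiv:math/0604352.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9(3), 586–596.

Hartley, H. O. and Ross, A. (1954). Unbiased ratio estimators. *Nature*, 174, 270–271.

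Hurvich, C. M. and Tsai, C.-L. (1989). Regression and time series model selection in small samples. *Biometrika*, 76, 297–307.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics*, 15(3), 958–975.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica*, 7(2), 221–242.

Sugiura, N. (1978). Further analysis of the data by Akaike's information criterion and the finite corrections. *Communications in Statistics – Theory and Methods*, 7, 13–26.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5(3), 302–305.
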